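\documentclass[10pt,twocolumn,amsmath,amssymb,aps,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\bm{x}}

\begin{document}

\title{Conservation Laws Can Force the Markov Length to Diverge\\ in Measurement-Based Quantum Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local Petz maps reverse measurement-based quantum diffusion with logarithmic range, provided the Markov length stays bounded along the forward process. We show that this assumption fails for standard gapped ground states. Consider a short-range entangled lattice state with a conserved sum of one- or two-qubit terms. Suppose the conservation law is stiff: no local operator of the same weight that overlaps it annihilates the state to better than inverse-polynomial accuracy. We prove that after single-qubit depolarization for a small time $t$, the conditional mutual information across a buffer of width of order $t^{-\alpha}$ is at least a fixed power of $t$, however large the system. The Markov length therefore diverges as $t\to0$, and undoing individual steps to error $\epsilon$ requires a range polynomial in $1/\epsilon$. We prove stiffness for a conserved, locally fluctuating magnetization in translation-invariant, exponentially clustering spin-$S$ states. We also prove it for the energy of the transverse-field Ising chain at all couplings $0<J<B_x$. The Ising result extends to stacks of chains in every dimension, and it survives weak, gap-preserving two-body perturbations that respect translations and the spin flip. Neither the couplings nor the noise need fine-tuning.
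\end{abstract}

\maketitle

\section{Introduction}

Diffusion models generate data by learning to undo a gradual noising process~\cite{Song}, and this idea has been carried over to quantum states~\cite{QuDDPM,LZHY}. In the measurement-based model of Liu, Zhuang, Hou and You~\cite{LZHY}, randomized weak measurements depolarize every qubit. Each step is then undone by a Petz map acting near the measured qubit. Building on Sang and Hsieh~\cite{SH}, they show that a logarithmic recovery radius suffices if the conditional mutual information (CMI) decays exponentially, with a bounded \emph{Markov length}, at all times. They illustrate the protocol on the paramagnetic ground state of the transverse-field Ising chain. The same hypothesis underlies a definition of mixed-state phases~\cite{SLM}.

It has remained unclear when this hypothesis holds. The Markov length is usually pictured as an inverse gap, which should diverge only at a phase transition. Stability under weak noise is known for commuting Gibbs states with restricted channels~\cite{ZG} and for stabilizer LDPC states with Pauli noise~\cite{YKVL}. In the other direction, Newsom and Levin~\cite{NL} and Negari, Zou and Hsieh~\cite{NZH} found arbitrarily weak channels that make the Markov length infinite. Their channels act coherently on several sites and are tuned to leave one mode unexcited. Their initial states have rank-deficient marginals. None of these works covers independent single-qubit noise on a typical gapped ground state, which is the case that diffusion models need (Table~\ref{tab}).

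\begin{table}[b]
\begin{tabular}{p{0.29\linewidth}p{0.31\linewidth}p{0.31\linewidth}}
\hline
\textbf{State} & \textbf{Weak noise} & \textbf{Markov length}\\
\hline
Stabilizer LDPC & on-site Pauli & finite~\cite{YKVL}\\
Product & tuned, multi-site & infinite~\cite{NL,NZH}\\
Ising paramagnet, AKLT & uniform depolarizing & diverges as $t\to0$ (this work)\\
Ising paramagnet, AKLT & site-dependent depolarizing & can be infinite (this work)\\
\hline
\end{tabular}
\caption{The Markov length under weak noise.}
\label{tab}
\end{table}

In this work we show that the hypothesis can fail in this case, and that it fails for the Ising chain itself. The cause is a conservation law of the initial state. An eigenvalue equation such as $(H-E)|\Omega\rangle=0$ is a linear relation among the states created by one or two Pauli errors. If no local relation accounts for it, then its effect on the noisy state cannot be inferred from any small region. Theorem~\ref{thm:main} turns this observation into a power-law lower bound on the CMI and on the error of every local recovery channel. Its main input is a property of the noiseless state, which we call stiffness. Theorems~\ref{thm:charge} and~\ref{thm:energy} establish stiffness for conserved charge and for conserved energy.

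The link between a zero mode and algebraic CMI was identified in Refs.~\cite{NL,NZH}. Here the zero mode comes from the state, and it can first appear at second order in the noise. The noisy states are not Gaussian, so the proof needs a different method. We use the resolvent approach to data processing~\cite{Petz,CV,GW}, together with covariance matrices of the kind used to reconstruct a Hamiltonian from one eigenstate~\cite{QR}. The effect also differs from the late-time growth of the Markov length under charge-conserving noise~\cite{Hauser}. Our noise conserves nothing, and the divergence occurs at early times.

\section{Forward Quantum Diffusion}

\subsection{Measurement Channel and Markov Length}

Each site of $\mathbb Z^d$ carries a fixed number of qubits, and $\Lambda_r=[-r,r]^d$. The target is a state $\omega(F)=\langle\Omega|F|\Omega\rangle$ of the infinite lattice. We write $\omega(F;F')=\omega(FF')-\omega(F)\omega(F')$.

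Randomized weak Pauli measurements of strength $\gamma$ per qubit act, on average, as independent depolarization~\cite{LZHY}. By time $t$, each qubit has suffered each of the three Pauli errors with probability $p=(1-e^{-4\gamma t/3})/4$. On a finite region $\Lambda$ with $n$ qubits, the average state is given by
\begin{equation}\label{eq:rho}
\Tr(\rho_tF)=\sum_P w_P\,\omega(PFP),\quad w_P=(1-3p)^n\theta^{|P|}.
\end{equation}
Here $P$ runs over Pauli strings on $\Lambda$, the weight $|P|$ counts the qubits on which $P$ acts, and $\theta=p/(1-3p)$.

Split $\Lambda$ into a qubit $A$, a buffer $B$ and the remainder $C$, and put $R=A\cup B$. A Markov length $\xi$ means
\begin{equation}\label{eq:ML}
I(A:C|B)\le \mathrm{poly}(|\Lambda|)\,e^{-\dist(A,C)/\xi}.
\end{equation}
As in Ref.~\cite{LZHY}, the polynomial is the same at all times.

Let $\rho'$ be obtained from $\rho_t$ by a further depolarizing step on $A$, with error probability $p'\in(0,\frac14]$. This step loses the mutual information
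\begin{equation}
\delta I=I(R:C)_{\rho_t}-I(R:C)_{\rho'}.
\end{equation}
This is the quantity that bounds the error of the local twirled Petz map in Refs.~\cite{SH,LZHY}. At $p'=\frac14$ it equals $I(A:C|B)_{\rho_t}$.

\subsection{Short-Ranged States}

We call $\omega$ \emph{short-ranged} if, for every $r$, there is a Hermitian contraction $\Pi_r$ on $\Lambda_{2r}$ such that
\begin{equation}\label{eq:SR}
\begin{gathered}
\|\Pi_r\Omega-\Omega\|\le\epsilon_r,\\
\|\Pi_rF\Pi_r-\omega(F)\Pi_r^2\|\le\epsilon_r\|F\|
\end{gathered}
\end{equation}
for all $F$ on $\Lambda_r$, where $\epsilon_r$ decays faster than every power of $r$. This is a version of local indistinguishability~\cite{MZ}.

The condition holds for every short-range entangled state, meaning a pure product state evolved for finite time under interactions with superpolynomial decay. To construct $\Pi_r$, evolve the projector onto the product state in $\Lambda_{3r/2}$ and truncate it using the Lieb--Robinson bound~\cite{BMNS,NSY}. The condition also holds for injective matrix product states, where $\Pi_r$ is the support projector of the marginal~\cite{FNW}.

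\subsection{Conservation Laws and Stiffness}

Let $Q=\sum_Ph_PP$ be a formal sum of Pauli strings of bounded diameter, with bounded real coefficients. Its weight $k$ is the largest weight that occurs. We call $Q$ \emph{conserved} if
\begin{equation}\label{eq:sumrule}
\sum_Ph_P\,\omega(P;F)=0\quad\text{for every local }F.
\end{equation}
By dominated convergence, this holds when $\omega$ is a limit of finite-volume eigenstates of $Q$ with uniform exponential clustering. In particular, the Hamiltonian is conserved in a limit of uniformly gapped unique ground states~\cite{HK}.

Consider operators $a=\sum_{|P|\le k}a_PP$ supported in $\Lambda_r$, with complex coefficients. The \emph{stiffness} of $Q$ is
\begin{equation}\label{eq:kappa}
\kappa(r)=\inf\Big\{\omega(a^\dagger a):\ \sum_{|P|=k}h_Pa_P=1\Big\}.
\end{equation}
We call $Q$ \emph{stiff} if $\kappa(r)\ge r^{-\nu}$ for some $\nu>0$ and all large $r$. For a stabilizer Hamiltonian $\kappa(r)=0$, because each term fixes $\Omega$ separately. For a charge whose structure factor behaves as $|q|^2$, a profile $f$ costs about $\sum|\nabla f|^2$, and one expects $\kappa(r)\sim r^{-d-2}$.

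\section{Reverse Quantum Diffusion}

\subsection{Error Bound for Local Recovery}

\begin{theorem}[Lower Bound for Local Recovery]\label{thm:main}
Let $\omega$ be short-ranged. Let $Q$ be conserved and stiff with exponent $\nu$, and of weight $k\in\{1,2\}$. Fix a weight-$k$ string $O$ with $h_O\ne0$, and put
\[
\alpha=\frac1{40(\nu+d)},\qquad r=\lfloor p^{-\alpha}\rfloor .
\]
For every sufficiently small $t>0$, there is a qubit $A$ in the support of $O$ with the following properties, for all $A\subset R\subset\Lambda_r$ and all finite $\Lambda\supset\Lambda_{2r}$.
\begin{enumerate}
\item[(i)] $\delta I\ge4p'p^{18}$ for every $p'\in(0,\frac14]$. In particular, $I(A:C|B)\ge p^{18}$.
\item[(ii)] For $p'=p$, every channel $\mathcal R$ on $R$ satisfies $\|\mathcal R(\rho')-\rho_t\|_1\ge p^{20}$.
\item[(iii)] If $k=1$, then $\lim_{p'\to0}\delta I/p'\ge c\,\kappa(r)^2r^{-d}$, where $c>0$ is independent of $t$.
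\end{enumerate}
\end{theorem}

\emph{Proof sketch.} If $\delta I$ is very small, the equation $X\rho_t+s^{-1}\rho_tX=O\rho_t$ has an approximate solution supported in $\Lambda_r$. For $s$ slightly below $p^k$, this equation expresses $O\Omega$ as a combination of the vectors $P\Omega$ with $|P|\le k$. The coefficients are proportional to $\omega(PX)$. By Eq.~\eqref{eq:sumrule}, the weight-$k$ coefficients have almost no overlap with $Q$, whereas $O$ has overlap $h_O$. The difference is a local operator that nearly annihilates $\Omega$ and overlaps $Q$, which stiffness forbids. Complete proofs of all results are in the Supplemental Material.

Taking $\Lambda=\Lambda_{2r}$ in part (i) shows that any Markov length obeying Eq.~\eqref{eq:ML} satisfies
\begin{equation}
\xi(t)\ge \frac{c\,t^{-\alpha}}{\log(1/t)}\qquad(t\to0).
\end{equation}
Part (ii) applies to every local denoiser, whether it is a Petz map or a learned channel. To undo all such steps within error $\epsilon$, the radius must be at least of order $\epsilon^{-\alpha/20}$.

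\subsection{Conserved Charge}

The structure factor $S(q)$ is the Fourier transform of $\omega(\sigma^z_i;\sigma^z_j)$. It is a matrix indexed by the qubits of one site. We represent a spin $S$ as the symmetric subspace of $2S$ qubits.

\begin{theorem}[Charge Is Stiff]\label{thm:charge}
Let $\omega$ be short-ranged and translation invariant, with exponentially decaying correlations. Suppose $Q=\sum_j\sigma^z_j$ is conserved. Then $Q$ is stiff in either of the following cases:
\begin{enumerate}
\item[(a)] $S(q)$ is invertible for at least one $q$;
\item[(b)] every site is a spin $S$, and the on-site $S^z$ has nonzero variance.
\end{enumerate}
\end{theorem}

\emph{Proof sketch.} The structure factor is analytic, so it is small only on a small set of momenta. A profile supported in $\Lambda_r$ cannot concentrate there.

Case (b) includes the AKLT chain~\cite{AKLT}. In any dimension, it also includes the spin-1 product state with $S^z=0$ after a short Heisenberg evolution.

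\subsection{Conserved Energy}

A continuous symmetry is not necessary. Let
\begin{equation}\label{eq:ising}
H_0=-J\sum_i\sigma^z_i\sigma^z_{i+1}-B_x\sum_i\sigma^x_i,\qquad0<J<B_x .
\end{equation}
For $d>1$, let $H_0$ denote uncoupled copies of this chain along the first axis.

\begin{theorem}[Energy Is Stiff]\label{thm:energy}
The ground state of $H_0$ is short-ranged, and $H_0$ is conserved and stiff.

More generally, let $V$ be translation invariant, of finite range, of weight at most two, and invariant under the spin flip $\prod_i\sigma^x_i$. Suppose that the restrictions of $H_0+gV$ to boxes have unique ground states, with a gap uniform in the box and in $g\in[0,g_0]$. Then the same conclusions hold for $H_0+gV$ at all sufficiently small $g\ge0$.
\end{theorem}

\emph{Proof sketch.} At each total momentum, the covariance of two-qubit operators is a Fredholm operator that depends analytically on the momentum. It therefore suffices to exclude a null vector at one momentum, and this condition is open. For the Ising chain, testing against many quasiparticles forces the coefficients of a null vector to decay faster than the correlations. The branch point of the Bogoliubov transformation then forces them to vanish.

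\begin{corollary}\label{cor:chain}
Consider the ground state of Eq.~\eqref{eq:ising} on an open chain. For small $t$, $r=\lfloor p^{-\alpha}\rfloor$ and any length $n\ge r^2$, some central qubit $A$ has $I(A:C|B)\ge p^{18}/2$, where $A\cup B$ is the central interval of radius $r$. Hence no single $\xi$ satisfies Eq.~\eqref{eq:ML} for all lengths and times.
\end{corollary}

The hypothesis of Theorem~2 of Ref.~\cite{LZHY} thus fails for the family of states used in its demonstration, where $J=1$ and $B_x=1.5,2,5$. This asymptotic statement does not conflict with the ten-qubit fidelities reported there.

\begin{corollary}\label{cor:infinite}
Let $\omega$ be a state covered by Theorem~\ref{thm:charge} or~\ref{thm:energy}, and let $p_0>0$. There is a product of single-qubit depolarizing channels, with site-dependent error probabilities at most $p_0$, whose output has infinite Markov length.
\end{corollary}

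The Ising ground state has finite Markov length, and all of its finite marginals have full rank. Newsom and Levin asked whether the Markov length is stable for states with full-rank marginals~\cite{NL}. Corollary~\ref{cor:infinite} gives a negative answer when the channel may vary from site to site.

\section{Conclusion and Discussion}

\paragraph{Summary of contributions.}
(i) In a short-ranged state, a stiff conservation law of weight one or two forces the Markov length to diverge at early diffusion times. (ii) The same law bounds the error of every local single-step denoiser from below. (iii) These conclusions apply to the AKLT chain, to the Ising paramagnet at every $0<J<B_x$, and to the weak perturbations in Theorem~\ref{thm:energy}.

\paragraph{Broader implications.}
A spectral gap and a short correlation length do not ensure that diffusion can be reversed step by step with logarithmic range. Stabilizer models hide this obstruction, because their Hamiltonian terms are conserved separately. For the states above, weak depolarization also fails to be a path of bounded Markov length, so it does not establish phase equivalence by the criterion of Ref.~\cite{SLM}.

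\paragraph{Limitations and outlook.}
Our exponents are not optimized. Heuristically, two-error processes lift the charge mode from $pq^2$ to $pq^2+O(p^2)$, which suggests $\xi\sim t^{-1/2}$. We have not proved this. We do not claim that uniform noise gives an infinite Markov length at a fixed $t>0$, and we do not treat weights above two. The bounds concern the reversal of individual steps. They do not exclude a later correction of those errors, or an efficient preparation along another path, as in Ref.~\cite{Hu}. A natural next question is whether some state-independent forward process keeps the Markov length bounded for these states.

\onecolumngrid
\newpage
\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

The positive constants $c$ and $C$ may change from line to line. Auxiliary notation is local to each appendix.

\section{Derivation of the Lower Bound for Local Recovery}

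\subsection{Resolvents and relative entropy}

The following lemma uses the method of Refs.~\cite{Petz,CV,GW}. We include the proof because we need constants independent of the dimension.

Let $\sigma,\tau$ be full-rank states on $\Lambda$, and let $R\subset\Lambda$. With the Hilbert--Schmidt inner product, define $\Delta F=\sigma F\tau^{-1}$ and $v=\tau^{1/2}$. Define $\Delta_R$ and $v_R$ in the same way from the marginals. Put
\[
G(s)=\langle v,(\Delta+s)^{-1}v\rangle-\langle v_R,(\Delta_R+s)^{-1}v_R\rangle,\qquad
L=D(\tau\|\sigma)-D(\tau_R\|\sigma_R),\qquad W_\tau=\tau^{1/2}\tau_R^{-1/2}.
\]

\begin{lemma}\label{lem:res}
We have $G\ge0$ and $\int_0^\infty G\,\dd s=L$. If $\sigma\le K\tau$, then
\[
\frac1\pi\int_0^\infty\sqrt s\,G(s)\,\dd s\ \le\ \big\|(W_\tau-W_\sigma)\sigma_R^{1/2}\big\|_2\ \le\ 2(KL)^{1/4}.
\]
\end{lemma}

\begin{proof}
The isometry $V:F\tau_R^{1/2}\mapsto F\tau^{1/2}$ satisfies $Vv_R=v$ and $V^\dagger\Delta V=\Delta_R$. Put $e_s=(\Delta+s)^{-1}v-V(\Delta_R+s)^{-1}v_R$. Expanding gives
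\[
G(s)=\langle v,e_s\rangle=\langle e_s,(\Delta+s)e_s\rangle\ge s\|e_s\|^2 .
\]
The formula $D(\tau\|\sigma)=-\langle v,(\log\Delta)v\rangle$ gives $\int G=L$. The integral representation of the square root gives
\[
\frac1\pi\int_0^\infty\sqrt s\,e_s\,\dd s=V\Delta_R^{1/2}v_R-\Delta^{1/2}v=\big[(W_\tau-W_\sigma)\sigma_R^{1/2}\big]^\dagger .
\]
Pairing with the unit vector $v$ proves the first inequality.

For the second, $\int_0^T\sqrt s\|e_s\|\,\dd s\le\sqrt{TL}$ by Cauchy--Schwarz. Moreover,
\[
se_s=V\Delta_R(\Delta_R+s)^{-1}v_R-\Delta(\Delta+s)^{-1}v .
\]
We have $\|\Delta v\|^2=\Tr\sigma^2\tau^{-1}\le K$, and likewise on $R$. Thus $\|e_s\|\le2\sqrt K/s^2$, and the integral over $s>T$ is at most $4\sqrt{K/T}$. Optimizing over $T$ gives $(4/\pi)(KL)^{1/4}$.
\end{proof}

\subsection{A stiff conservation law makes the resolvent nonlocal}

Assume the hypotheses of Theorem~\ref{thm:main}. Take $R=\Lambda_r$, $\Lambda=\Lambda_{2r}$ and $\rho=\rho_t$. For small $t$, our choice of $\alpha$ gives
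\[
n\le C\theta^{-1/40},\qquad c\,\theta^{1/40}\le\kappa(r)\le h_O^{-2},\qquad w_I\ge1-3np\ge\tfrac12 .
\]
We call a quantity \emph{negligible} if it is $O(\theta^N)$ for every $N$. In particular, $\epsilon_r$ is negligible.

Conjugation by a Pauli string $P$ permutes the errors in Eq.~\eqref{eq:rho}, and changes each weight by a factor of at most $\theta^{-|P|}$. Hence
\begin{equation}\label{eq:order}
P\rho P\le\theta^{-|P|}\rho .
\end{equation}
Next, let $F$ be supported in $\Lambda_\ell$ and $F'$ outside $\Lambda_{2\ell}$. Equation~\eqref{eq:SR} gives
\begin{equation}\label{eq:cluster}
\|\Pi_\ell F\Omega-\omega(F)\Omega\|\le4\epsilon_\ell\|F\|,\qquad|\omega(F';F)|\le5\epsilon_\ell\|F\|\|F'\| .
\end{equation}
The second bound follows from the first by inserting $\Pi_\ell$ next to $\langle\Omega|$ and commuting it past $F'$.

\begin{lemma}\label{lem:nonlocal}
Let $G$ correspond to $\sigma=O\rho O$ and $\tau=\rho$. There is $c_0>0$ such that, for small $t$ and
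\[
s=\mu w_O,\qquad\theta^{1/20}\le\mu\le c_0\kappa(r),
\]
we have $G(s)>\mu$. If $k=1$, we have the stronger bound $sG(s)>\mu^2/n$.
\end{lemma}

\begin{proof}
We take $c_0$ small enough that $\mu\le1$.

\emph{Step 1: the local solution.} Introduce the inner product
\[
\langle Y,X\rangle_s=\Tr\rho Y^\dagger X+s^{-1}\Tr\rho XY^\dagger .
\]
Let $X_\Lambda$ satisfy $\langle Y,X_\Lambda\rangle_s=\Tr\rho Y^\dagger O$ for all $Y$ on $\Lambda$. Let $X$ be its orthogonal projection onto the operators on $R$. Then $X\rho_R+s^{-1}\rho_RX=O\rho_R$. In an eigenbasis of $\rho_R$, with eigenvalues $\lambda_i$,
\[
X_{ij}=\frac{s\lambda_j}{\lambda_i+s\lambda_j}O_{ij}
=\frac{\sqrt s}{2\cosh\big(\frac12\log\frac{\lambda_i}{s\lambda_j}\big)}\,\big(\rho_R^{-1/2}O\rho_R^{1/2}\big)_{ij}.
\]
The first expression, together with its analogue for $X_\Lambda$, gives $\|X_\Lambda\|_s^2-\|X\|_s^2=sG(s)$. Therefore
\begin{equation}\label{eq:residual}
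|\Tr\rho Y^\dagger O-\langle Y,X\rangle_s|\le\sqrt{sG(s)}\,\|Y\|_s\qquad\text{for all $Y$ on }\Lambda .
\end{equation}
The function $1/\cosh$ is the Fourier transform of a probability density. The second expression is thus $\sqrt s/2$ times an average of unitary conjugates of $\rho_R^{-1/2}O\rho_R^{1/2}$, multiplied by phases. By Eq.~\eqref{eq:order},
\[
\|X\|\le\tfrac12\sqrt s\,\theta^{-k/2}\le\sqrt\mu .
\]

Put $E=\|X\|_s^2=\Tr\rho X^\dagger O$. We have $\sum_Pw_P\|X^\dagger P\Omega\|^2=\Tr\rho XX^\dagger\le sE$. The term $P=O$ gives $|\omega(X^\dagger O)|\le\sqrt{\mu E}$. Hence $E\le\sqrt{\mu E}+3np\|X\|\le\sqrt{\mu E}+\mu$, which implies $E\le4\mu$. Define
\[
y_P=\frac{w_P}s\|X^\dagger P\Omega\|,\qquad c_P=\frac{w_P}s\,\omega(PX).
\]
Then $|c_P|\le y_P$ and $\sum_Py_P^2/w_P\le4/w_O$. For any set $\mathcal S$ of strings, this gives
\begin{equation}\label{eq:y}
y_P\le2\theta^{(|P|-k)/2},\qquad\sum_{P\in\mathcal S}y_P\le2\Big(\sum_{P\in\mathcal S}w_P/w_O\Big)^{1/2}.
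\end{equation}
Let $P_R$ be the part of a string $P$ inside $R$. The remaining part commutes with $X$, so
\begin{equation}\label{eq:restrict}
\|X^\dagger P\Omega\|=\|X^\dagger P_R\Omega\| .
\end{equation}
Let $\mathcal P$ be the set of strings in $R$ of weight at most $k$, including the identity. Put
\[
\tilde a=O-\sum_{P\in\mathcal P}c_PP,\qquad a=\tilde a-\omega(\tilde a).
\]
Both operators have norm at most $Cn^2/\theta$.

\emph{Step 2: $a$ overlaps $Q$.} Apply Eq.~\eqref{eq:sumrule} to $F=X/\mu$. If $P\in\mathcal P$ has weight $k$, then $\omega(PX)/\mu=c_P$. Every other string of weight at most $k$, including the identity, has $|P_R|<k$. For those strings, Eqs.~\eqref{eq:y} and~\eqref{eq:restrict} give $|\omega(PX)|/\mu\le2\sqrt\theta$.

Only $O(n)$ terms of $Q$ meet $\Lambda$. The other terms have a negligible sum, by Eq.~\eqref{eq:cluster} with $\ell$ about half their distance from the origin. Thus
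\begin{equation}\label{eq:overlap}
\sum_{|P|=k}h_Pa_P=h_O+O(n\sqrt\theta).
\end{equation}

\emph{Step 3: if the lemma fails, $a$ nearly annihilates $\Omega$.} Suppose $G(s)\le\mu$ if $k=2$, or $sG(s)\le\mu^2/n$ if $k=1$. We claim that, up to negligible terms,
\begin{equation}\label{eq:EL}
\sum_P\frac{w_P}s\,\omega(PXY^\dagger P)=\omega(Y^\dagger O)+O(\sqrt\mu\,\|Y\|)
\end{equation}
for $Y=a\Pi_r$. We have $|\Tr\rho Y^\dagger X|\le\sqrt\mu\|Y\|$ and $\Tr\rho Y^\dagger O=\omega(Y^\dagger O)+O(np\|Y\|)$. It therefore suffices to bound the right side of Eq.~\eqref{eq:residual}.

For $k=2$, use $\|Y\|_s^2\le2\|Y\|^2/s$. This proves Eq.~\eqref{eq:EL} for \emph{every} $Y$ on $\Lambda$, with no additive error. For $k=1$, the vector $Y^\dagger\Omega$ is negligible by Eq.~\eqref{eq:cluster}, because $\omega(a)=0$. Hence $\Tr\rho YY^\dagger\le3np\|Y\|^2$ and $\|Y\|_s^2\le C(n/\mu)\|Y\|^2$, up to negligible terms. This proves the claim.

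We now discard the strings $P\notin\mathcal P$ from Eq.~\eqref{eq:EL}. The term indexed by $P$ has modulus at most $y_P\|Y\|$.
\begin{itemize}
\item Strings of weight above $k$ have total probability at most $(3np)^{k+1}$. By Eq.~\eqref{eq:y}, they contribute at most $Cn^{3/2}\sqrt\theta\|Y\|$.
\item If $|P|=k$ and $|P_R|=k-1$, then $y_P=\theta\,y_{P_R}\le2\sqrt\theta$.
\item The remaining case is $k=2$, $P\ne I$ and $P_R=I$. Apply Eq.~\eqref{eq:EL} to an arbitrary operator and isolate its identity term. For every $F$ on $\Lambda$, this gives
\[
\frac{w_I}s|\omega(XF)|\le\Big(C+\sum_{P\ne I}y_P\Big)\|F\|\le C\sqrt{n/\theta}\,\|F\| .
\]
Our string $P$ commutes with $X$, so we may take $F=PY^\dagger P$. Its term is at most $C\sqrt{n\theta}\|Y\|$.
\end{itemize}
The last two cases contain $O(n^2)$ strings. In total we discard at most $Cn^{5/2}\sqrt\theta\|Y\|\le\sqrt\mu\|Y\|$.

For $P\in\mathcal P$, Eq.~\eqref{eq:cluster} gives $Y^\dagger P\Omega=\omega(a^\dagger P)\Omega$ up to a negligible vector. Its term in Eq.~\eqref{eq:EL} is therefore $c_P\,\omega(a^\dagger P)$. Likewise $\omega(Y^\dagger O)=\omega(a^\dagger O)$, and Eq.~\eqref{eq:SR} gives $\|Y\|^2\le\omega(a^\dagger a)$, again up to negligible terms. Consequently
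\[
\omega(a^\dagger a)=\omega(a^\dagger\tilde a)\le C\sqrt\mu\,\omega(a^\dagger a)^{1/2}+\text{negligible},
\]
so $\omega(a^\dagger a)\le C\mu$. With Eq.~\eqref{eq:overlap}, this yields $\kappa(r)\le C'\mu$, where $C'$ is independent of $c_0$ and $t$. This is impossible if $c_0<1/C'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For a qubit $A$, let $\rho^{(0)}=\rho,\rho^{(1)},\rho^{(2)},\rho^{(3)}$ be the Pauli conjugates of $\rho$ on $A$. Then $\rho'=\sum_bw'_b\rho^{(b)}$, with all $w'_b\ge p'$, and
\begin{equation}\label{eq:holevo}
\delta I=\sum_bw'_b\big[D(\rho^{(b)}\|\rho')-D(\rho^{(b)}_R\|\rho'_R)\big].
\end{equation}
By data processing, enlarging $\Lambda$ or shrinking $R$ cannot decrease this expression. For (i) and (iii) we may therefore take $R=\Lambda_r$ and $\Lambda=\Lambda_{2r}$.

\emph{Part (i).} For a string $P$ in $R$, put
\[
\mathfrak d(P)=\big\|[W_\rho,P]\rho_R^{1/2}\big\|_2=\big\|(W_\rho-W_{P\rho P})(P\rho_RP)^{1/2}\big\|_2 .
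\]
Let $\mu_0=c_0\kappa(r)/2$, which exceeds $\theta^{1/20}$ for small $t$. Apply Lemma~\ref{lem:nonlocal} for $\mu\in[\mu_0,2\mu_0]$, and then Lemma~\ref{lem:res}. This gives
\[
\mathfrak d(O)\ge\mu_0(\mu_0w_O)^{3/2}/\pi\ge c\,\theta^{25/8}.
\]
If $O=P_1P_2$ with single-qubit factors, the Leibniz rule and Eq.~\eqref{eq:order} give $\mathfrak d(O)\le\theta^{-1/2}\mathfrak d(P_1)+\mathfrak d(P_2)$. For either value of $k$, some single-qubit factor $P$ of $O$ thus satisfies $\mathfrak d(P)\ge\sqrt\theta\,\mathfrak d(O)/2$. Let $A$ be its qubit.

By Eq.~\eqref{eq:order}, $\theta\rho^{(b)}\le\rho'\le\theta^{-1}\rho^{(b)}$ for every $b$. Each bracket in Eq.~\eqref{eq:holevo} is at most $\delta I/p'$. Lemma~\ref{lem:res}, with $\sigma=\rho'$ and $\tau=\rho^{(b)}$, gives
\[
\big\|(W_{\rho^{(b)}}-W_{\rho'})(\rho'_R)^{1/2}\big\|_2\le2\big(\delta I/(p'\theta)\big)^{1/4}.
\]
The triangle inequality and $P\rho_RP\le\theta^{-1}\rho'_R$ now give $\mathfrak d(P)\le4\theta^{-1/2}(\delta I/(p'\theta))^{1/4}$. Hence, for small $t$,
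\[
\delta I\ge c\,p'\theta^5\,\mathfrak d(O)^4\ge c\,p'\theta^{35/2}\ge4p'p^{18}.
\]

\emph{Part (ii).} Put $\epsilon=\|\mathcal R(\rho')-\rho\|_1$. Data processing gives $\delta I\le I(R:C)_\rho-I(R:C)_{\mathcal R(\rho')}$. The Alicki--Fannes--Winter bound~\cite{Winter} limits the changes of $S(R)$ and $S(R|C)$ to $C|R|\epsilon\log(4/\epsilon)$, independently of the size of $\Lambda$. We have $|R|\le Cp^{-1/40}$ and $\delta I\ge4p^{19}$. Thus $\epsilon\ge p^{20}$ for small $t$.

\emph{Part (iii).} As $p'\to0$, the $b=0$ bracket in Eq.~\eqref{eq:holevo} is $O(p'^2)$. Conjugation by $O$ shows that $D(O\rho O\|\rho)=D(\rho\|O\rho O)$, and likewise on $R$. Lemmas~\ref{lem:res} and~\ref{lem:nonlocal} give
\[
\lim_{p'\to0}\frac{\delta I}{p'}\ge\int_0^\infty G\,\dd s\ge\frac{\mu_0^2\log2}n\ge c\,\kappa(r)^2r^{-d}.
\]
This completes the proof. \hfill$\square$

\section{Stiffness from Covariance Operators}

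Let $T_y$ denote translation by $y$. For a translation-invariant, exponentially clustering state, the form
\begin{equation}\label{eq:form}
\langle F,F'\rangle_q=\sum_ye^{\ii q\cdot y}\,\omega(F^\dagger;T_yF')
\end{equation}
is positive semidefinite on exponentially localized operators. Below, $\int$ is the normalized integral over $q\in[-\pi,\pi]^d$.

\begin{lemma}\label{lem:analytic}
Let $\Gamma(q)\ge0$, $q\in\mathbb R^d$, be a real-analytic family of bounded operators on a Hilbert space. Suppose each $\Gamma(q)$ is the sum of a positive invertible operator and a compact one, and that some $\Gamma(q)$ is injective. Then there are $c,\nu>0$ such that, for all $N\ge1$,
\[
\sup_q\|F(q)\|^2\le N\!\int\|F\|^2\quad\Longrightarrow\quad\int\langle F,\Gamma F\rangle\ge cN^{-\nu}\!\int\|F\|^2 .
\]
\end{lemma}

\begin{proof}
Each $\Gamma(q)$ is Fredholm of index zero, so injectivity implies invertibility. Near any $q_0$, take the Schur complement onto the finite-dimensional space $\ker\Gamma(q_0)$. Its determinant $D(q)$ is analytic and vanishes exactly where $\Gamma(q)$ is not invertible. Locally, $\Gamma(q)\ge cD(q)$.

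By analyticity, the set of points near which $\Gamma$ is nowhere invertible is both open and closed. It is therefore empty, and no $D$ vanishes identically. By Weierstrass preparation, in suitable local coordinates $D$ is a nonvanishing function times a monic polynomial in one variable. Compactness now gives $\beta>0$ such that $\Gamma(q)\ge\eta$ outside a set of measure $C\eta^\beta$. Choose $\eta$ so that this measure is at most $1/(2N)$. The exceptional set then carries at most half of $\int\|F\|^2$.
\end{proof}

For a function supported in $\Lambda_r$, the Fourier transform satisfies the premise with $N=|\Lambda_r|$, by Cauchy--Schwarz.

\subsection{Proof of Theorem~\ref{thm:charge}}

Equation~\eqref{eq:sumrule} and its complex conjugate give $\sum_j\omega([\sigma^z_j,F])=0$ for every local $F$. Thus $\omega$ is invariant under rotations about the $z$ axis. Averaging the operator $a$ in Eq.~\eqref{eq:kappa} over these rotations preserves the constraint and cannot increase $\omega(a^\dagger a)$.

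We may therefore take $a=\sum_jf_j\sigma^z_j+\text{const}$ with $\sum_jf_j=1$. Then $\|f\|^2\ge cr^{-d}$ and $\omega(a^\dagger a)\ge\int\langle\hat f,S\hat f\rangle$. The matrix $S(q)$ is analytic, so Lemma~\ref{lem:analytic} proves case (a).

In case (b), also average over permutations of the qubits within each site. Now $f$ depends only on the site, and $S(q)$ is replaced by the scalar structure factor of $S^z$. Its integral is the on-site variance, so it is not identically zero. Lemma~\ref{lem:analytic} applies again. \hfill$\square$

\subsection{Two-qubit operators}

Let there be one qubit per site. Suppose $\omega$ is translation invariant, spin-flip invariant and exponentially clustering. Put $s^\mu_x=\sigma^\mu_x-\omega(\sigma^\mu_x)$, and let $\Gamma_1(q)$ be the $3\times3$ matrix $\langle s^\mu_0,s^{\mu'}_0\rangle_q$. Let $\Gamma_2(q)$ represent the form~\eqref{eq:form} on the spin-flip-even operators
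\[
f s^x_0+\frac12\sum_{v\ne0}\sum_{\mu,\mu'}e^{\ii q\cdot v/2}F^{\mu\mu'}_v s^\mu_0s^{\mu'}_v,\qquad F^{\mu\mu'}_v=F^{\mu'\mu}_{-v},
\]
with the $\ell^2$ norm on the coefficients $(f,F)$.

\begin{lemma}\label{lem:two}
Suppose $\Gamma_1(q)$ is invertible for all $q$, and $\Gamma_2(q)$ is injective for one $q$. Then every spin-flip-even conserved $Q$ of weight two is stiff. Both conditions are open along any family of such states with continuous local expectations and uniform exponential clustering.
\end{lemma}

\begin{proof}
The connected correlation of $s_xs_y$ with $s_{x'}s_{y'}$ consists of two products of two-point functions and a fourth cumulant. The third and fourth cumulants decay exponentially in the diameter of their points. Indeed, the points split into two groups separated by at least one third of that diameter.

Up to a positive constant, the two products contribute to $\Gamma_2(q)$ a compression of the multiplication operator
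\[
\Gamma_1(q/2+q')\otimes\Gamma_1(q/2-q'),
\]
where $q'$ is the relative momentum. This contribution is bounded below by a positive constant on the $F$ coefficients. The cumulants and the single coefficient $f$ add a Hilbert--Schmidt operator. All these operators are analytic in $q$, so Lemma~\ref{lem:analytic} applies to $\Gamma_2$.

In Eq.~\eqref{eq:kappa}, we may average $a$ over the spin flip. Centering does not change its two-qubit coefficients, whose squared $\ell^2$ norm is at least $cr^{-d}$ by the constraint. Fourier transform the coefficients in the midpoint of each pair. The variance of $a$ becomes the integral of the form $\Gamma_2(q)$, and Lemma~\ref{lem:analytic} gives stiffness.

Finally, dominated convergence makes $\Gamma_1$ and $\Gamma_2$ norm-continuous along the stated families, uniformly for $q\in[-\pi,\pi]^d$. Invertibility is an open condition.
\end{proof}

\section{The Transverse-Field Ising Chain}

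\subsection{Quasiparticles}

We use the free-fermion solution~\cite{Pfeuty}. Put $\lambda=J/B_x\in(0,1)$, and introduce the Majorana operators
\[
\chi_j=\Big(\prod_{i<j}\sigma^x_i\Big)\sigma^z_j,\qquad\chi'_j=\Big(\prod_{i<j}\sigma^x_i\Big)\sigma^y_j .
\]
Spin-flip-even local operators are even polynomials in these. In particular, $\sigma^x_j=\ii\chi_j\chi'_j$. For $i<j$ and $\mu,\mu'\in\{y,z\}$, the operator $\sigma^\mu_i\sigma^{\mu'}_j$ is a monomial containing one Majorana at each end and all those in between. We call it a \emph{long pair}.

The Hamiltonian is $-\ii\sum\chi_xM_{xy}\chi'_y$, with $M_{xy}=B_x\delta_{xy}-J\delta_{x,y+1}$. Let $U$ be the orthogonal polar factor of $M$. The ground state is the vacuum of $\eta_x=(\chi_x-\ii(U\chi')_x)/2$. In terms of generating functions such as $\eta(z)=\sum_xz^x\eta_x$,
\[
\eta(z)=\tfrac12\big(\chi(z)-\ii u(z)\chi'(z)\big),\qquad u(z)=\frac{\sqrt{1-\lambda z}}{\sqrt{1-\lambda/z}},\qquad\varepsilon(z)=\sqrt{1-\lambda z}\sqrt{1-\lambda/z}.
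\]
The quasiparticle energy is $2B_x\varepsilon$. Both $u$ and $\varepsilon$ are analytic off $[0,\lambda]\cup[1/\lambda,\infty)$. In the annulus $\lambda<|z|<1/\lambda$ we have $\operatorname{Re}\varepsilon>0$.

The function $\log u$ is analytic in that annulus. Hence $U$ is generated by a quadratic Hamiltonian with exponentially decaying couplings, and $\omega$ is the image of the $\sigma^x=1$ product state under its unit-time evolution. By Lieb--Robinson bounds~\cite{NSY}, $\omega$ is short-ranged and exponentially clustering.

Let $b_x$ be the evolved operator $(\sigma^z_x-\ii\sigma^y_x)/2$. It is exponentially localized and annihilates $\Omega$. For a finite set $\bx$, put $b_{\bx}=\prod_{x\in\bx}b_x$. The vectors $b_{\bx}^\dagger\Omega$ form the quasiparticle position basis. For even $|\bx|$, we have $\langle\Omega|b_{\bx}=\pm\langle\Omega|\prod_{x\in\bx}\eta_x$, with the product in increasing order.

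Define $f^\mu_{\bx}(l)=\omega(b_{\bx}\sigma^\mu_l)$ and $\hat f^\mu_{\bx}(z)=\sum_lz^lf^\mu_{\bx}(l)$. Let $F^\mu_m(z_1,\dots,z_m)$ be the generating function of $f^\mu_{\bx}(0)$ for $|\bx|=m$, extended antisymmetrically in the positions. We use the infinite-volume form of the exact Ising form factors~\cite{FF}: for odd $m$ and $z_a=e^{\ii\phi_a}$,
\begin{equation}\label{eq:ff}
|F^z_m|^2=C_m\prod_a\frac1{\varepsilon(z_a)}\prod_{a<b}\frac{\sin^2\frac{\phi_a-\phi_b}2}{(\varepsilon(z_a)+\varepsilon(z_b))^2},\qquad C_m>0 .
\end{equation}

\begin{lemma}\label{lem:decay}
Let $\mathsf S$ be a long pair or a single-qubit Pauli operator, and let $0<\zeta<\log(1/\lambda)$. Then
\[
|\omega(b_{\bx}\mathsf S)|\le C\prod_{x\in\bx}e^{-\zeta\,\mathsf d(x)},\qquad\mathsf d(x)=\dist(x,\operatorname{supp}\mathsf S).
\]
Here the support consists of the one or two qubits on which $\mathsf S$ acts. The constant depends only on $\lambda$, $\zeta$ and $|\bx|$.
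\end{lemma}

\begin{proof}
First let $\mathsf S$ be even, so that only even $|\bx|$ contributes. Conjugation by $\mathsf S$ multiplies each Majorana by a sign. This sign is constant on each interval of sites disjoint from the support. Hence $\mathsf S\eta_x\mathsf S=\pm\eta_x+\tau_x$, where $\tau_x$ involves only sites $l$ for which the segment from $x$ to $l$ meets the support.

For such $l$ and any $y$, we have $|x-l|+|y-l|\ge\mathsf d(x)+\mathsf d(y)$. The coefficients of $\eta_x$ decay at a rate larger than $\zeta$. Therefore
\[
\|\tau_x\|\le Ce^{-\zeta\mathsf d(x)},\qquad|\{\eta_y,\tau_x\}|\le Ce^{-\zeta(\mathsf d(x)+\mathsf d(y))}.
\]
Now $\prod_x\eta_x\,\mathsf S\Omega=\mathsf S\prod_x(\pm\eta_x+\tau_x)\Omega$. Expand, and move each $\eta$ to the right. It either annihilates $\Omega$ or is contracted with some $\tau$. The two estimates give the claim.

For $\mathsf S=\sigma^{y}_l$ or $\sigma^z_l$, add one particle far to the right and a $\sigma^z$ at a fixed distance from it. Apply the even case and let the separation tend to infinity. The amplitude factorizes, and the added factor can be chosen nonzero by Eq.~\eqref{eq:ff} with $m=1$.
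\end{proof}

\begin{lemma}\label{lem:span}
For odd $m\ge3$ and $\lambda^m<|z|<\lambda^{-m}$, the vectors $(\hat f^y_{\bx}(z),\hat f^z_{\bx}(z))$ with $|\bx|=m$ span $\mathbb C^2$. For $\lambda^2<|z|<\lambda^{-2}$, some $\bx$ with $|\bx|=2$ has $\hat f^x_{\bx}(z)\ne0$. In particular, $\Gamma_1(q)$ is invertible for all $q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:decay}, $F^\mu_m$ is analytic when every $z_a$ lies in the annulus. By translation invariance, a linear relation among the $\hat f^\mu_{\bx}(z)$ that holds for all $\bx$ gives the same relation among the $F^\mu_m$ on the hypersurface $\prod_az_a=1/z$.

Continuing Eq.~\eqref{eq:ff} analytically shows that $F^z_m\ne0$ whenever the $z_a$ are distinct. Since $[H_0,\sigma^z_0]$ is a nonzero multiple of $\sigma^y_0$, the function $F^y_m$ is a nonzero multiple of $F^z_m\sum_a\varepsilon(z_a)$. A nontrivial relation would thus make $\sum_a\varepsilon(z_a)$ locally constant on the hypersurface.

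Then $\varepsilon(z_1)+\varepsilon(w/z_1)$ would be a nonzero constant for some fixed $w$. The difference of the squares of its two terms is rational in $z_1$. So $\varepsilon$ would be rational, which is false.

Wick's theorem gives $F^x_2=\pm(u(z_1)-u(z_2))$. This cannot vanish identically on $z_1z_2=w$, because the rational function $u^2$ has a zero at $0$ and a pole at infinity.

Finally, apply Cauchy--Schwarz to the form~\eqref{eq:form}. A null vector of $\Gamma_1(q)$ would give one of the relations just excluded, with $|z|=1$.
\end{proof}

\subsection{Absence of a null vector at momentum $\pi$}

\begin{lemma}\label{lem:inj}
For the Ising chain, $\Gamma_2(\pi)$ is injective.
\end{lemma}

\begin{proof}
A null vector defines a formal sum
\[
\mathsf A=\sum_i(-1)^iT_i\mathsf A_0,\qquad
\mathsf A_0=f s^x_0+\sum_{v\ge1}\Big(e_v\,s^x_0s^x_v+\sum_{\mu,\mu'\in\{y,z\}}c^{\mu\mu'}_v\sigma^\mu_0\sigma^{\mu'}_v\Big),
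\]
with square-summable coefficients. For fixed nonempty $\bx$, clustering makes the series $\omega(b_{\bx}\mathsf A)$ absolutely convergent. Apply Cauchy--Schwarz for the form~\eqref{eq:form} to truncations of $\mathsf A_0$, and pass to the limit. This gives
\begin{equation}\label{eq:null}
\omega(b_{\bx}\mathsf A)=0\qquad\text{for every nonempty finite }\bx .
\end{equation}

\emph{Step 1: the coefficients $c_v$ decay faster than every exponential.} Fix $\zeta$ as in Lemma~\ref{lem:decay}, and sets $\bx_L,\bx_R$ of the same odd size $m\ge3$. Take $\bx=\bx_L\cup(\bx_R+D)$ with $D$ large. The terms with $s^x$ have Majorana degree at most four, so they do not contribute to Eq.~\eqref{eq:null}.

For $i<j$, put $\mathcal A=\omega(b_{\bx}\sigma^\mu_i\sigma^{\mu'}_j)$ and $\ell=|i|+|j-D|$. Also put $N=m\zeta$, and abbreviate $f_L=f_{\bx_L}$ and $f_R=f_{\bx_R}$. For some $\zeta_0\in(0,N)$,
\begin{equation}\label{eq:three}
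|\mathcal A|\le Ce^{-N\min(\ell,D)},\qquad
|\mathcal A-f^\mu_L(i)f^{\mu'}_R(j-D)|\le Ce^{-\zeta_0(D-\ell)},\qquad
|\mathcal A|\le Ce^{-\zeta_0(\ell-3D)}.
\end{equation}
The first bound follows from Lemma~\ref{lem:decay}. The second is clustering between the left and right groups. The third is clustering when one or both spins are far from all particles, since $\omega(b_{\bx})=\omega(\sigma^y)=\omega(\sigma^z)=0$. Lemma~\ref{lem:decay} also gives $|f^\mu_L(i)f^{\mu'}_R(j-D)|\le Ce^{-N\ell}$.

Suppose $|c_v|\le Ce^{-\beta v}$ with $0\le\beta\le N/2$. This holds initially with $\beta=0$. In Eq.~\eqref{eq:null}, replace $\mathcal A$ by the product $f_Lf_R$.
\begin{itemize}
\item The terms with $\ell>D$ change the sum by $O(D^2e^{-ND})$, by the first and third bounds in Eq.~\eqref{eq:three}.
\item For $\ell\le D$, interpolate the first two bounds. The error in one amplitude is at most $Ce^{-3N\ell/4-\zeta_0(D-\ell)/4}$. Since $j-i\ge D-\ell$, these terms change the sum by $O(e^{-(\beta+\zeta_0/4)D})$.
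\end{itemize}
Thus, as $D\to+\infty$,
\[
Z_D:=\sum_{i,v,\mu,\mu'}(-1)^ic^{\mu\mu'}_vf^\mu_L(i)f^{\mu'}_R(i+v-D)=O(e^{-(\beta+\zeta_0/4)D}).
\]
As $D\to-\infty$, we have $Z_D=O(D^2e^{-N|D|})$ because $v\ge1$. Put $\hat c(z)=\sum_vc_vz^v$. For $e^{-N}<|z|<1$,
\begin{equation}\label{eq:conv}
\sum_DZ_Dz^D=\sum_{\mu,\mu'}\hat c^{\mu\mu'}(z)\,\hat f^\mu_L(-z)\,\hat f^{\mu'}_R(1/z).
\end{equation}
The left side is analytic for $e^{-N}<|z|<e^{\beta+\zeta_0/4}$. At each point of that annulus, Lemma~\ref{lem:span} supplies two choices of $\bx_L$ and two of $\bx_R$ that make the resulting $4\times4$ system invertible. One such choice continues $\hat c$ meromorphically, and the others rule out its poles.

So $\beta$ can be increased by $\zeta_0/8$. Repeating this reaches $N/2$, and $m$ was arbitrary.

\emph{Step 2: $|e_v|\le C\lambda^{3v/2}$.} Use the same test with $|\bx_L|=|\bx_R|=2$. By Step~1 and Lemma~\ref{lem:decay}, the long pairs contribute at most
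\[
C\sum_v|c_v|e^{4\zeta v}\sum_ie^{-2\zeta(|i|+|i-D|)}=O(De^{-2\zeta D}).
\]
For $s^x_is^x_j$, Wick's theorem assigns two particles to each site. One assignment gives $f^x_L(i)f^x_R(j-D)$. Summed over $i<j$, all the other assignments contribute $O(D^2e^{-2\zeta D})$.

This holds for every $\zeta<\log(1/\lambda)$. As in Eq.~\eqref{eq:conv}, the function $\hat e(z)\hat f^x_L(-z)\hat f^x_R(1/z)$ is therefore analytic for $\lambda^2<|z|<\lambda^{-2}$. By Lemma~\ref{lem:span}, $\hat e$ is analytic for $|z|<\lambda^{-2}$. This proves the bound.

\emph{Step 3: the branch point forces all coefficients to vanish.} This step is a lattice version of the Reeh--Schlieder argument. Let $m\ge2$ be even. Since the $\eta_x$ annihilate $\Omega$, the amplitude
\[
\Phi(z_1,\dots,z_m)=\omega\big(\eta(z_1)\cdots\eta(z_m)\mathsf A_0\big)
\]
equals the expectation of the nested graded commutator of these $\eta(z_a)$ with $\mathsf A_0$. Expanding each $\eta(z_a)$ gives
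\[
\Phi=2^{-m}\sum_{I\subset\{1,\dots,m\}}\Phi_I\prod_{a\in I}\big(-\ii u(z_a)\big).
\]
Here $\Phi_I$ is the expected nested commutator with $\chi'(z_a)$ for $a\in I$ and with $\chi(z_a)$ otherwise.

The range-$v$ terms of $\mathsf A_0$ involve only Majoranas in $[0,v]$. By Steps~1 and~2, each $\Phi_I$ is therefore a power series that converges when $\prod_a\max(1,|z_a|)<\lambda^{-3/2}$.

Equation~\eqref{eq:null} says that $\Phi$ vanishes on the connected torus $\mathbb T=\{|z_a|=1,\ \prod_az_a=-1\}$. It then also vanishes on the nearby part of the complex hypersurface $\prod_az_a=-1$.

Start near $(1,-1,1,\dots,1)$. Move $z_1$ along the positive axis, once around $1/\lambda$, and back, keeping $z_1z_2$ and the other variables fixed. This path stays in the domain of every $\Phi_I$. The variable $z_2$ stays near the negative axis, where $u$ is analytic. Only $u(z_1)$ changes sign.

By real analyticity, the identity with this sign changed holds on all of $\mathbb T$. We can repeat the argument for every variable and obtain every choice of signs. Hence each $\Phi_I$ vanishes on $\mathbb T$. Taking Fourier coefficients, every nested graded commutator of $\mathsf A$ with a positive even number of Majoranas has zero expectation. For an odd number, this holds by parity.

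For a Majorana $\psi$, the series $[\psi,\mathsf A]$ converges in norm. By normal ordering, its matrix elements between Fock basis vectors are combinations of the expectations just shown to vanish. The Fock representation is faithful, so $[\psi,\mathsf A]=0$ for every $\psi$. Distinct Majorana monomials are orthogonal in the normalized trace. Thus all $c_v$ and $e_v$ vanish, and then $f=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:energy}}

On an open chain of length $n$, the matrix $M$ is bidiagonal, with singular values in $[B_x-J,B_x+J]$. The ground state is therefore unique, and the gap is at least $2(B_x-J)$. Its Majorana covariance is given by the polar factor $(MM^T)^{-1/2}M$. Approximate $x^{-1/2}$ by polynomials of degree proportional to $n$. This shows that, on the central half of the chain, the entries differ from those of $U$ by $O(e^{-cn})$.

Thus $\omega$ is a limit of uniformly gapped ground states, and $H_0$ is conserved. We have seen that $\omega$ is short-ranged. For $d=1$, stiffness follows from Lemmas~\ref{lem:two}, \ref{lem:span} and~\ref{lem:inj}.

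For a stack of chains, centered pairs on different chains are uncorrelated with operators on any one chain. Their covariance is a tensor product of one-qubit covariances, which is bounded below by Lemma~\ref{lem:span}. The remaining block of $\Gamma_2(q)$ is that of a single chain at momentum $q_1$. Lemma~\ref{lem:two} thus applies at $q=(\pi,0,\dots,0)$.

Now consider $H_0+gV$. Under the gap assumption, the limiting ground state is obtained from $\omega$ by the spectral flow~\cite{BMNS}. This flow is continuous in $g$, preserves translations and the spin flip, and obeys a Lieb--Robinson bound with superpolynomial tails. The state is therefore short-ranged. The gap also gives uniform exponential clustering~\cite{HK}, and hence conservation of $H_0+gV$. The openness statement in Lemma~\ref{lem:two} completes the proof. \hfill$\square$

\subsection{Proofs of the corollaries}

\emph{Corollary~\ref{cor:chain}.} By the covariance estimate above and Wick's theorem, the open-chain marginal on $\Lambda_{2r}$ differs from that of $\omega$ by at most $e^{Cr\log r-cn}$ in trace norm. This is negligible for $n\ge r^2$, and the noise cannot increase it. Apply Theorem~\ref{thm:main}(i) on $\Lambda_{2r}$, together with continuity of conditional entropy for the qubit $A$~\cite{Winter}. Enlarging $C$ to the rest of the chain cannot decrease the CMI.

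At $n=r^2$, the resulting lower bound is inverse polynomial in $r$. With a fixed $\xi$, Eq.~\eqref{eq:ML} would make the same CMI exponentially small in $r$. \hfill$\square$

\emph{Corollary~\ref{cor:infinite}.} Choose small $p_l\le p_0$ tending to zero, and put $r_l=\lfloor p_l^{-\alpha}\rfloor$. Choose disjoint translates of the boxes $\Lambda_{2r_l}$. Apply error probability $p_l$ on the $l$th box, and no noise elsewhere. The marginal on each box depends only on the noise inside it. Theorem~\ref{thm:main}(i) therefore gives CMI at least $c\,r_l^{-18/\alpha}$, across a buffer of width $r_l-O(1)$, in a region of size $O(r_l^d)$. No finite $\xi$ satisfies Eq.~\eqref{eq:ML} for all $l$. \hfill$\square$

We finally justify the two properties of the noiseless Ising chain quoted after Corollary~\ref{cor:infinite}. Its Gaussian marginal on an interval could be singular only if a nonzero finite linear combination of Majoranas annihilated $\Omega$. This would make $u$ a ratio of Laurent polynomials, which it is not. Hence all finite marginals have full rank.

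For the Markov length, cut the preparing evolution in the middle of each side of the buffer. By the Lieb--Robinson bound, it equals the cut evolution followed by a unitary inside $B$, up to an error exponentially small in the buffer width. The approximating state has zero CMI. Continuity of conditional entropy then gives Eq.~\eqref{eq:ML} at $t=0$.

\end{document}
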